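# The oracle property of penalized generalized estimating equations for longitudinal ordinal data with arbitrarily many categories

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider SCAD-penalized generalized estimating equations (GEE) in the marginal cumulative logit model, with $n$ clusters of fixed size, $p$ covariates of which $s$ are active, and $q+1$ response categories. Chen and Yin proved an oracle property for fixed $q$, category probabilities bounded below, $s^3=o(n)$ and $p=o(n^2)$. We prove it with no restriction on $q$ or on the probabilities of individual categories, so that most categories may be absent from the sample. We assume bounded covariates and linear predictors, nondegenerate design and covariance matrices, $s^2=o(n)$, and nonzero slopes exceeding a constant multiple of $\sqrt{\log p/n}$. The working association may be estimated. It acts through a fixed number of groups of adjacent categories, each with probability bounded below; for fixed $q$ this covers the working correlations of Chen and Yin. For asymptotic normality, $s^2=o(n)$ cannot be relaxed to $s^2\le cn$ for any $c>0$. If also $s^2\log p=o(n)$ and a restricted eigenvalue condition holds, $O(\log n)$ suitably tuned convex programs recover the active set.

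**Keywords:** longitudinal ordinal data; penalized generalized estimating equations; diverging number of categories; high-dimensional covariates; oracle property

**Mathematics Subject Classification:** 62E20, 62F12, 62J07, 62J12

## 1. Introduction

Longitudinal studies often record an ordered outcome together with many candidate predictors. The outcome may be a total questionnaire score, a count of symptom-free days, or a laboratory value with a detection limit. Such scales have many levels, and some levels occur once or not at all. A cumulative logit model then has a large number of thresholds in addition to a large number of slopes.

The GEE method of Liang and Zeger [2] fits a marginal model without specifying the joint law within a cluster. Wang [3] allowed the number of covariates to diverge. Wang, Zhou and Qu [4] added the SCAD penalty of Fan and Li [5], and Chen and Yin [1] carried their oracle theorem over to ordinal responses with a fixed number of categories. Exponentially many covariates were treated by Fan and Lv [6] for generalized linear models. Gauss and Nagler [7] give a general theory of penalized estimating equations that also allows exponential dimension, and Xia and Shojaie [8] study debiased inference for GEE. If such results are applied to an ordinal model, each threshold becomes another active parameter, and the number of thresholds has to be small compared with $n$.

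A separate literature lets every observed value be a category. Murphy, Rossini and van der Vaart [9] analyzed the proportional odds model for censored survival times. Li et al. [10] obtained asymptotic normality for continuous responses after censoring both tails. Both papers concern independent observations and a fixed number of covariates. Tian et al. [11] used GEE to fit such models to clustered responses, and Hoff and Basu [12] give a rank-based treatment of general ordinal data. We know of no published oracle theorem for GEE that is uniform in the number of categories.

This paper proves such a theorem, for clusters of fixed size and bounded covariates and linear predictors. The estimator uses all the categories, while its working association acts through finitely many groups of them. The table compares the remaining assumptions with those of [1]. Here $\zeta$ is the tuning parameter and $a$ is the SCAD constant.

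| | Chen and Yin [1] | Theorem 1 |
|---|---|---|
| Number of categories | fixed | arbitrary, even larger than $n$ |
| Probabilities bounded below | every category | only the groups |
| Active covariates | $s^3=o(n)$ | $s^2=o(n)$ |
| Dimension and tuning | $ps^4(\log n)^6=o(n^2\zeta^2)$ and further conditions | $\zeta\ge C_0\sqrt{\log p/n}$ |
| Smallest signal | of larger order than $\zeta$ | at least $(a+1)\zeta$ |
| Design eigenvalues | all covariates | active covariates |
| Estimated association | converges at a prescribed rate | stays in a compact set; converges at any rate for normality |

The proof works with a baseline distribution on $[0,1]$, perturbs it multiplicatively, and splits the information into a multiplication operator and a smoothing operator. These ideas come from the theory of transformation models; see [9, 13]. We show that the resulting bounds are independent of $q$ and $s$, for equations that need not be the gradient of any criterion. We also show that the interaction between thresholds and slopes leaves an error of order $\sqrt s\,n^{-3/4}$. This is negligible under the same condition $s^2=o(n)$ that is needed for a binary response.

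Section 2 defines the estimating equations. Section 3 states the two theorems, and Section 4 proves them. Section 5 gives examples concerning sharpness and efficiency.

**Notation:** The letters $c,C$ denote positive constants that do not depend on $n,p,s,q$ and may change from line to line. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ and the Frobenius norm $\|\cdot\|_F$ are the usual ones. Symmetric matrices are ordered by positive semidefiniteness. For a sequence $f$, put $\nabla f_r=f_r-f_{r-1}$ and $\mathrm{TV}(f)=\sum_r|\nabla f_r|$. A star marks a true value, and dependence on $n$ is suppressed.

## 2. Preliminaries

### 2.1. Generalized estimating equations with many categories

We observe $Y_{ij}\in\{1,\dots,q+1\}$ and nonrandom $x_{ij}\in\mathbb R^p$ for $i\le n$ and $j\le m$. Put $N=nm$. Different clusters $i$ are independent, and the dependence within a cluster is unspecified. With $\sigma(x)=e^x/(1+e^x)$, the model is
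$$P(Y_{ij}\le r)=\sigma(\phi_r+\eta_{ij}),\qquad \eta_{ij}=x_{ij}^T\delta,\qquad r=1,\dots,q. \tag{2.1}$$
Define the baseline distribution by $G_r=\sigma(\phi_r)$, $G_0=0$, $G_{q+1}=1$, and put $g_r=\nabla G_r$. Our parameter is $\theta=(G,\delta)$. For a direction $z=(\Delta,b)$, always with $\Delta_0=\Delta_{q+1}=0$, write
$$\|z\|=\|\Delta\|_\infty+\|b\|_2 .$$

The right side of (2.1) equals $T(G_r,\eta_{ij})$, where $T(u,\eta)=ue^\eta/(1-u+ue^\eta)$. Subtraction gives the category probabilities
$$\pi_{ijr}=g_r\exp\Lambda(G_{r-1},G_r,\eta_{ij}), \tag{2.2}$$
where
$$\Lambda(u,u',\eta)=\eta-\log(1-u+ue^\eta)-\log(1-u'+u'e^\eta).$$
For bounded $\eta$, the function $\Lambda$ is smooth on a neighborhood of $(u,u')\in[0,1]^2$.

Let $y_i\in\mathbb R^{qm}$ stack the indicators of the first $q$ categories over the $m$ occasions. Let $\pi_i$ be its mean under (2.1), and let $D_i=\partial\pi_i/\partial\theta^T$. Let $\Sigma_i$ be the block diagonal matrix of the $m$ multinomial covariance matrices.

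Choose nonrandom cut points $0=r_0<r_1<\dots<r_d<r_{d+1}=q+1$, with $d\ge1$. The $k$th *group* is $\{r_{k-1}+1,\dots,r_k\}$. The indicators of the first $d$ groups form a vector $\tilde y_i=Py_i$, for a fixed summation matrix $P$. Put $\tilde\pi_i=P\pi_i$ and $\tilde\Sigma_i=P\Sigma_iP^T$. Let $\tilde V_i=\tilde V(\tilde\pi_i;\tau)$ be a working covariance for $\tilde y_i$, with association parameter $\tau$. We extend it to $y_i$ by
$$V_i^{-1}=\Sigma_i^{-1}+P^T(\tilde V_i^{-1}-\tilde\Sigma_i^{-1})P. \tag{2.3}$$
This matrix is positive definite, since $\Sigma_i^{-1}\ge P^T\tilde\Sigma_i^{-1}P$. The estimating function is
$$S(\theta;\tau)=N^{-1}\sum_{i=1}^nD_i^TV_i^{-1}(y_i-\pi_i). \tag{2.4}$$
We write $S_l$ for its component corresponding to $\delta_l$. Using $G$ in place of $\phi$ only rescales the threshold equations.

**Remark 1.** If $d=q$, then $V_i=\tilde V_i$. The choice $\tilde V_i=A_i^{1/2}RA_i^{1/2}$, with $A_i=\mathrm{diag}\{\pi_{ijr}(1-\pi_{ijr})\}$ and $\tau=R$, gives the equations of [1]. For arbitrary $q$, the choice $\tilde V_i=\tilde\Sigma_i$ gives working independence across occasions. One may also take $\tilde V_i$ from a latent Gaussian copula with correlation matrix $\tau$.

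Categories that do not occur in the sample are deleted. Precisely, a *root in the submodel* $\mathcal B\subset\{1,\dots,p\}$ is a point $\theta$ with three properties:

- $g_r>0$ for observed categories, $g_r=0$ for the others, and every group has positive mass;
- $\delta_l=0$ for $l\notin\mathcal B$;
- on the scale of observed categories, the components of $S(\theta;\hat\tau)$ for the thresholds and for $l\in\mathcal B$ vanish.

Here $\hat\tau$ is any statistic satisfying condition (C4) below.

### 2.2. Penalized generalized estimating equations

Fix $a>2$. The SCAD derivative is $\rho_\zeta(x)=\zeta$ for $0\le x\le\zeta$, and $\rho_\zeta(x)=(a\zeta-x)_+/(a-1)$ for $x>\zeta$. We leave the thresholds unpenalized. A point $\theta$ *solves the penalized GEE* if the threshold equations hold on the observed scale and
$$S_l(\theta;\hat\tau)=\rho_\zeta(|\delta_l|)\,\mathrm{sign}(\delta_l)\ \text{ if }\delta_l\ne0,\qquad |S_l(\theta;\hat\tau)|\le\zeta\ \text{ if }\delta_l=0. \tag{2.5}$$
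This is the usual subgradient form of the equations, as in [7].

## 3. Asymptotic theory for arbitrarily many categories

Let $\mathcal A=\{l:\delta_l^*\ne0\}$ and $s=|\mathcal A|\ge1$. We use the following conditions.

**(C1)** $\|x_{ij}\|_\infty\le C$ and $|x_{ij}^T\delta^*|\le C$ for all $i,j$.

**(C2)** The integers $m$ and $d$ are fixed. All $g_r^*$ are positive, and $G^*_{r_k}-G^*_{r_{k-1}}\ge c$ for $k=1,\dots,d+1$.

**(C3)** The eigenvalues of $N^{-1}\sum_{i,j}(1,x_{ij,\mathcal A}^T)^T(1,x_{ij,\mathcal A}^T)$ lie in $[c,C]$.

**(C4)** $\tilde V$ is a fixed $C^\infty$ function with symmetric positive definite values. It is defined for all positive group probabilities and all $\tau$ in an open subset $\mathcal O$ of a fixed Euclidean space. For a fixed compact $\mathcal T\subset\mathcal O$, $P(\hat\tau\in\mathcal T)\to1$.

**(C5)** $p\to\infty$ and $s^2/n\to0$.

**(C6)** $\hat\tau-\bar\tau\to0$ in probability for some nonrandom $\bar\tau\in\mathcal T$, and $\mathrm{Cov}(y_i)\ge c\Sigma_i$ at $\theta^*$ for all $i$.

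The last inequality says that $\mathrm{Var}\sum_jf_j(Y_{ij})\ge c\sum_j\mathrm{Var}f_j(Y_{ij})$ for all functions $f_j$. No condition involves the size of $q$ or of $\min_rg_r^*$.

Evaluate $D_i,V_i,\pi_i$ at $\theta^*$, and retain the columns of $D_i$ for all thresholds and the active slopes. Define
$$H=\sum_iD_i^TV_i^{-1}D_i,\qquad M=\sum_iD_i^TV_i^{-1}\mathrm{Cov}(y_i)V_i^{-1}D_i,$$
$$\xi(\tau)=H^{-1}\sum_iD_i^TV_i^{-1}(y_i-\pi_i).$$
Let $\beta=(\phi_{r_1},\dots,\phi_{r_d},\delta_{\mathcal A})$, and let $\Gamma$ be the derivative of $\theta\mapsto\beta$ at $\theta^*$. The oracle covariance is $\Omega=\Gamma H^{-1}MH^{-1}\Gamma^T$, evaluated at $\bar\tau$. An *oracle root* is a root in the submodel $\mathcal A$ with $\|\theta-\theta^*\|\le2n^{-1/4}$.

**Theorem 1.** *Assume (C1)–(C5). With probability tending to one, an oracle root exists. The following statements hold simultaneously for all oracle roots $\hat\theta$.*

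*(1) We have*
$$\|\hat\theta-\theta^*-\xi(\hat\tau)\|=o_p(n^{-1/2}). \tag{3.1}$$
*Moreover, $\|\hat G-G^*\|_\infty=O_p(n^{-1/2})$ and $\|\hat\delta-\delta^*\|_2=O_p(\sqrt{s/n})$.*

*(2) There is a constant $C_0$, depending only on $m,d,\tilde V,\mathcal T$ and the constants in (C1)–(C3), such that with probability tending to one*
$$\|\hat\delta-\delta^*\|_\infty+\max_{l\notin\mathcal A}|S_l(\hat\theta;\hat\tau)|\le C_0\sqrt{\log p/n}. \tag{3.2}$$
*Suppose that*
$$\zeta\ge C_0\sqrt{\log p/n},\qquad \min_{l\in\mathcal A}|\delta_l^*|\ge(a+1)\zeta. \tag{3.3}$$
*Then, with probability tending to one, $\hat\theta$ solves the penalized GEE and $\mathrm{sign}(\hat\delta)=\mathrm{sign}(\delta^*)$.*

*(3) If (C6) also holds, then for every sequence of unit vectors $\alpha\in\mathbb R^{d+s}$,*
$$\alpha^T\Omega^{-1/2}(\hat\beta-\beta^*)\xrightarrow{d}N(0,1).$$

**Remark 2.** We read three assumptions of [1] as its proof uses them. The covariate bound is entrywise, the ratio of the smallest signal to $\zeta$ tends to infinity, and $\hat R$ is consistent. These assumptions, with the others in [1], imply (C1)–(C6) and (3.3) for $d=q$. Indeed, the bounds on the probabilities and on the true correlation matrix keep all category probabilities away from zero. The design eigenvalue condition then bounds the thresholds and the linear predictors.

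The assumption $(\log n)^2\log p=o(n\zeta^2)$ of [1] turns (3.2) into its bound $\zeta/\log n$ on the inactive equations. Its standardization differs from ours by an orthogonal matrix. Thresholds are penalized in [1], but this affects the oracle solution only if a true threshold is exactly zero. Apart from that convention, Theorem 1 contains the theorem of [1].

**Remark 3.** Since $q$ is unrestricted, the theorem also applies to real-valued responses with $P(Y_{ij}\le y)=\sigma(\phi(y)+\eta_{ij})$. Choose a nonrandom discretization, refining the groups, so fine that distinct observations fall in distinct categories with probability tending to one. On that event the equations are those for the original data. The matrix $\Omega$ is computed in the discretized model.

Like the theorem of [1], Theorem 1 does not say how to find the active set. Under a further design condition, the multistage convex relaxation of Zhang [16] does so; see also [17]. Define the profile criterion under working independence,
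$$\mathcal L(\delta)=-\max_G N^{-1}\sum_{i,j}\log\pi_{ijY_{ij}}(G,\delta),$$
with maximizer $G(\delta)$. The function $\mathcal L$ is convex. Starting from $\mathcal A_0=\emptyset$, compute
$$\delta^{(k)}\in\arg\min_\delta\Big\{\mathcal L(\delta)+\lambda\sum_{l\notin\mathcal A_k}|\delta_l|\Big\},\qquad \mathcal A_{k+1}=\{l:|\delta_l^{(k)}|>\zeta\}. \tag{3.4}$$

**(C7)** $N^{-1}\sum_{i,j}(b_0+x_{ij}^Tb)^2\ge c(b_0^2+\|b\|_2^2)$ for all $b_0\in\mathbb R$ and all $b\in\mathbb R^p$ with $\|b\|_1\le4\sqrt s\|b\|_2$.

**Theorem 2.** *Assume (C1)–(C5) and (C7), and take $C_0$ large enough for both $\tilde V$ and working independence. There is a constant $C_1\ge1$ with the following property. Suppose that*
$$\lambda\ge2C_0\sqrt{\log p/n},\qquad s\lambda\to0,\qquad \zeta\ge C_1\lambda,\qquad \min_{l\in\mathcal A}|\delta^*_l|\ge(a+1)\zeta,$$
*and let $k=\lceil\log_2n\rceil$. Then, with probability tending to one:*

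*(1) $\mathcal A_k=\mathcal A$, and $\theta^{(k)}=(G(\delta^{(k)}),\delta^{(k)})$ is an oracle root for working independence;*

*(2) for the working covariance (2.3), the submodel $\mathcal A_k$ has a root within distance $n^{-1/4}$ of $\theta^{(k)}$, and every such root is an oracle root.*

## 4. Proof of main results

Let $X_i$ be the $m\times p$ matrix with rows $x_{ij}^T$, and let $Z_i$ consist of its active columns. Until the proof of Theorem 2, slope vectors are supported on $\mathcal A$ and identified with elements of $\mathbb R^s$. By (C1) and (C3),
$$\|Z_i\|_F\le C\sqrt s,\qquad \frac1n\sum_i\|Z_ib\|_2^2\le C\|b\|_2^2,\qquad \Big\|\frac1n\sum_iZ_i^Tc_i\Big\|_2^2\le\frac Cn\sum_i\|c_i\|_2^2 \tag{4.1}$$
for all $b\in\mathbb R^s$ and $c_i\in\mathbb R^m$.

Cover $\mathcal T$ by the interiors of finitely many closed cubes in $\mathcal O$, and call the union of these cubes $\mathcal T'$. All stochastic orders below are uniform in $\tau\in\mathcal T'$, so we may substitute $\hat\tau$ in them. A function of $\tau$ is called *regular* if it and each of its derivatives are bounded on $\mathcal T'$ by constants. A *weight* $c_i$ is a regular function of $\tau$ whose randomness comes only from cluster $i$.

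**The equations in a nonsingular form.** Let $R_{i\mu}$, $1\le\mu\le2m+d$, list the indices $Y_{ij}-1$ and $Y_{ij}$ for $j\le m$, and $r_1,\dots,r_d$. The term $\Sigma_i^{-1}$ in (2.3) contributes the gradient of $\sum_j\log\pi_{ijY_{ij}}$ to (2.4). The other term involves only the grouped model. By (2.2), for $z=(\Delta,b)$,
$$z^TS(\theta)=\frac1N\sum_{i,j}\frac{\nabla\Delta_{Y_{ij}}}{g_{Y_{ij}}}+\frac1N\sum_i\Big\{\sum_\mu\psi_{i\mu}(\theta)\Delta_{R_{i\mu}}+\chi_i(\theta)^TX_ib\Big\}. \tag{4.2}$$
Here $\psi_{i\mu}\in\mathbb R$ and $\chi_i\in\mathbb R^m$ are smooth functions of $((G_{R_{i\mu}})_\mu,X_i\delta,\tau)$, whose form depends only on $\tilde y_i$.

By (C1), (C2) and (C4), these functions and each of their derivatives are bounded by constants when $\|G-G^*\|_\infty$ and $\max_{i,j}|\eta_{ij}-\eta^*_{ij}|$ are below a small constant. This remains true when $G$ is not monotone. At $\theta^*$, each cluster's contribution to (4.2) has mean zero, and $E\chi_i(\theta^*)=0$, for every $\tau$.

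Put $B_t(G)_r=G_{r\wedge t}-G_rG_t$, so that $\nabla B_t(G)_r=g_r(1\{r\le t\}-G_t)$. Let $\hat F_t=N^{-1}\sum_{i,j}1\{Y_{ij}\le t\}$ and $\hat f_r=\nabla\hat F_r$. Testing (4.2) against $(B_t(G),0)$ and the active coordinates gives $\Psi=(\Psi_G,\Psi_\delta)$, where
$$\Psi_t(\theta)=\hat F_t-G_t+\frac1N\sum_{i,\mu}\psi_{i\mu}(\theta)B_t(G)_{R_{i\mu}},\qquad \Psi_\delta(\theta)=\frac1N\sum_iZ_i^T\chi_i(\theta). \tag{4.3}$$
We use (4.3) to define $\Psi$ on the whole neighborhood just described. Then $\Psi_0=\Psi_{q+1}=0$, and differencing in $t$ gives
$$\nabla\Psi_r(\theta)=\hat f_r-g_rw_r(\theta),\qquad w_r(\theta)=1-\frac1N\sum_{i,\mu}\psi_{i\mu}(\theta)\big(1\{R_{i\mu}\ge r\}-G_{R_{i\mu}}\big). \tag{4.4}$$

Every root in the submodel $\mathcal A$ and in this neighborhood satisfies $\Psi=0$. Conversely, suppose $\Psi(\theta)=0$ and all $w_r(\theta)>0$. Then $g_r=\hat f_r/w_r(\theta)$ is positive for observed categories and zero otherwise. The vectors $B_t(G)$ span all directions whose increments vanish on the empty categories. Hence $\theta$ is a root.

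Let $J=-E\,\partial_\theta\Psi(\theta^*)$ and $\mathcal H(z,z')=N^{-1}z^THz'$. Since $ES(\theta^*)=0$,
$$(Jz)_t=\mathcal H\big(z,(B_t(G^*),0)\big),\qquad (Jz)_\delta^Tb'=\mathcal H\big(z,(0,b')\big). \tag{4.5}$$
By (4.1) and (4.3), $J$ is regular in the operator norm induced by $\|\cdot\|$. From (4.4),
$$\nabla(Jz)_r=w_r^*\nabla\Delta_r+g_r^*\ell_r(z), \tag{4.6}$$
where $w_r^*=Ew_r(\theta^*)$ and $\ell_r=E\,\partial_\theta w_r(\theta^*)$. The linear functionals $\ell_r$ are regular, uniformly in $r$. Taking expectations in (4.4) yields
$$w_r^*=N^{-1}\sum_{i,j}\exp\Lambda(G^*_{r-1},G_r^*,\eta_{ij}^*).$$
Thus $w^*$ does not depend on $\tau$. It satisfies $c_w\le w_r^*\le C$ for a constant $c_w\in(0,1]$, and $\mathrm{TV}(w^*)\le C$.

We need five lemmas.

**Lemma 1.** *Let $W(\tau)$ be a random vector that is smooth in $\tau$, let $|\cdot|_\circ$ be a nonrandom seminorm, and let $\kappa\ge1$. Suppose that $|\partial^\nu W(\tau)|_\circ$ has $L^\kappa$ norm at most $\varepsilon$ for all $\tau\in\mathcal T'$ and $\nu\in\{0,1\}^{\dim\tau}$. Then $\sup_{\mathcal T'}|W|_\circ$ has $L^\kappa$ norm at most $C\varepsilon$, where $C$ depends only on $\mathcal T'$.*

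*Proof.* On an interval $I$ we have $\sup_I|W|_\circ\le|I|^{-1}\int_I|W|_\circ+\int_I|W'|_\circ$. Apply this Sobolev inequality in each coordinate of each cube, and then use Minkowski's inequality. □

The moment calculations below use only independence, centering and regularity. By Leibniz's rule, a $\tau$-derivative of each expression considered is a finite sum of expressions of the same form. Lemma 1 therefore makes these bounds uniform in $\tau$.

Let $\mathcal F(\varepsilon)$ be the class of functions $f$ on $\{0,\dots,q+1\}$ with $\|f\|_\infty\le\varepsilon$ and $\mathrm{TV}(f)\le1$.

**Lemma 2.** *Let $c_i$ be scalar weights, and let $R_i,R_i'$ be indices determined by cluster $i$. For $0<\varepsilon\le1$,*
$$E\sup_{\tau\in\mathcal T'}\ \sup_{f\in\mathcal F(\varepsilon),\,f'\in\mathcal F(1)}\Big|\frac1n\sum_i\big\{c_if(R_i)f'(R_i')-E[c_if(R_i)f'(R_i')]\big\}\Big|^2\le\frac{C\varepsilon}n .$$

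*Proof.* Fix $\tau$. For every probability measure $Q$, uniformly bounded monotone functions have $L^2(Q)$ metric entropy at most $C/t$ at radius $t$ [18, Theorem 2.7.5]. Each member of $\mathcal F(1)$ is a difference of two such functions. The products $c_if(R_i)f'(R_i')$ therefore have entropy at most $C/t$ in the empirical $L^2$ metric. Their class contains zero and has diameter at most $C\varepsilon$.

Symmetrize [18, Lemma 2.3.6], and apply the entropy integral bound for sub-Gaussian processes [18, Corollary 2.2.5] conditionally on the data. The $L^2$ norm of the inner supremum is at most
$$Cn^{-1/2}\int_0^{C\varepsilon}t^{-1/2}\,dt\le C\sqrt{\varepsilon/n}.$$
Lemma 1 completes the proof. □

**Lemma 3.** *Put $|z|_*^2=\sum_r(\nabla\Delta_r)^2/g_r^*+\|b\|_2^2$. At $\theta^*$,*
$$c\Sigma_i\le V_i\le C\Sigma_i,\qquad c|z|_*^2\le\mathcal H(z,z)\le C|z|_*^2 .$$
*Moreover, $J$ is invertible and $J^{-1}$ is regular. In particular, $\xi=J^{-1}\Psi(\theta^*)$.*

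*Proof.* Write
$$V_i^{-1}=(\Sigma_i^{-1}-P^T\tilde\Sigma_i^{-1}P)+P^T\tilde V_i^{-1}P.$$
The first term is positive semidefinite, and $c\tilde\Sigma_i\le\tilde V_i\le C\tilde\Sigma_i$ by compactness. This proves the first assertion.

For the second we may therefore take $V_i=\Sigma_i$. Let a dot denote differentiation along $z$ at $\theta^*$. Then $\mathcal H(z,z)$ is the average of $I_{ij}=\sum_r\dot\pi_{ijr}^2/\pi_{ijr}$. By (2.2),
$$\pi_{ijr}\asymp g_r^*,\qquad \dot\pi_{ijr}/\pi_{ijr}=\nabla\Delta_r/g_r^*+O(\|\Delta\|_\infty+|x_{ij}^Tb|). \tag{4.7}$$
Since $\|\Delta\|_\infty\le\mathrm{TV}(\Delta)\le|z|_*$, the upper bound follows.

For the lower bound, the Cauchy–Schwarz inequality gives
$$|T_u\Delta_r+T_\eta x_{ij}^Tb|=\Big|\sum_{t\le r}\dot\pi_{ijt}\Big|\le I_{ij}^{1/2}, \tag{4.8}$$
with the partial derivatives of $T$ evaluated at $(G_r^*,\eta_{ij}^*)$. At $r=r_1$ the left side is $T(1-T)|\dot\phi_{r_1}+x_{ij}^Tb|$, and $T(1-T)\ge c$. Hence (C3) gives $\|b\|_2^2\le C\mathcal H(z,z)$.

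For every $r$ we have $T_u\ge c$, so (4.8) also gives $\|\Delta\|_\infty^2\le C\{I_{ij}+(x_{ij}^Tb)^2\}$. By (4.7), the same bound holds for $\sum_r(\nabla\Delta_r)^2/g_r^*$. Averaging over $i,j$ proves the lower bound.

Now let $y=Jz$. Define $z'=(\Delta',0)$ by
$$\nabla\Delta'_r=(\nabla y_r-\kappa g_r^*)/w_r^*,$$
where $\kappa$ is chosen so that these increments sum to zero. The sequence $1/w^*$ is bounded above and below and has bounded variation. Summation by parts thus gives $|\kappa|+\|z'\|\le C\|y\|$.

Put $z''=z-z'=(\Delta'',b)$ and $y''=Jz''$. By (4.6), $\nabla y''_r=g_r^*\{\kappa-\ell_r(z')\}$. Hence
$$|\nabla y_r''|\le Cg_r^*\|y\|,\qquad \|y''_\delta\|_2\le C\|y\|.$$
We also have $\Delta''=\sum_r(\nabla\Delta''_r/g_r^*)\{B_r(G^*)-B_{r-1}(G^*)\}$. It follows from (4.5) that
$$c|z''|_*^2\le\mathcal H(z'',z'')=\sum_r\frac{\nabla\Delta''_r}{g_r^*}\nabla y_r''+b^Ty''_\delta\le C\|y\|\,|z''|_* .$$
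Consequently $\|z\|\le C\|Jz\|$. Differentiating $JJ^{-1}=I$ bounds the derivatives of $J^{-1}$. The formula for $\xi$ follows from (4.5) and the definition of $\Psi$. □

Let $u$ be the slope part of $J^{-1}(0,\Psi_\delta(\theta^*))$. Thus $u=K\Psi_\delta(\theta^*)$, where $K$ is a nonrandom $s\times s$ matrix that is regular in the spectral norm.

**Lemma 4.** *We have $\|\xi-(0,u)\|=O_p(n^{-1/2})$ and*
$$\|u\|_2+\Big(\frac1n\sum_i\|Z_iu\|_2^4\Big)^{1/4}=O_p(\sqrt{s/n}). \tag{4.9}$$
*If $h_1,\dots,h_p\in\mathbb R^s$ are nonrandom and uniformly regular in $\|\cdot\|_2$, then with probability tending to one*
$$\sup_{\tau\in\mathcal T'}\Big\{\max_{l\le p}|h_l^Tu|+\max_{l\le p}|S_l(\theta^*)|\Big\}\le C\sqrt{\log p/n}. \tag{4.10}$$

*Proof.* For nonrandom $h$, the variable $h^T\Psi_\delta(\theta^*)$ is a sum of independent centered terms bounded by $C\|Z_ih\|_2/n$. Hoeffding's inequality and (4.1) bound its $L^\kappa$ norm by $C\|h\|_2\sqrt{\kappa/n}$ for $\kappa\ge2$. The same bound holds for $h^Tu$. Taking $h$ to be a coordinate vector or a row of $Z_i$ proves (4.9).

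Similarly, $S_l(\theta^*)$ has $L^\kappa$ norm at most $C\sqrt{\kappa/n}$. With $\kappa=\log p$, taking a maximum over $p$ variables costs a factor $e$ in $L^\kappa$. Lemma 1 and Markov's inequality then give (4.10), with failure probability at most $1/p$.

Lemma 2 with $\varepsilon=1$ gives $\|\Psi_G(\theta^*)\|_\infty=O_p(n^{-1/2})$. So $J^{-1}(\Psi_G(\theta^*),0)$ has the same order. It remains to bound the threshold part $\Delta$ of $J^{-1}(0,\Psi_\delta(\theta^*))$. By (4.6),
$$\nabla\Delta_r=g_r^*\,\tilde h_r^T\Psi_\delta(\theta^*)$$
for nonrandom, uniformly regular vectors $\tilde h_r$. Thus $E\|\Delta\|_\infty\le\sum_rg_r^*E|\tilde h_r^T\Psi_\delta(\theta^*)|\le Cn^{-1/2}$. □

Put $C_w=2/c_w$. Let $\mathcal N$ be the set of $\theta$ with slopes supported on $\mathcal A$ such that
$$\|\theta-\theta^*\|\le2n^{-1/4},\qquad \mathrm{TV}(G)\le C_w .$$
Monotonicity of $G$ is not required. Since $\sqrt s\,n^{-1/4}\to0$, the set $\mathcal N$ lies in the neighborhood where (4.3) is smooth, for large $n$.

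**Lemma 5.** *For $\theta\in\mathcal N$, put $v=\theta-\theta^*-\xi$. Uniformly on $\mathcal N$,*
$$\|J^{-1}\Psi(\theta)+v\|\le o_p(1)\,(n^{-1/2}+\|v\|),\qquad \max_r|w_r(\theta)-w_r^*|=o_p(1).$$

*Proof.* Lemma 2 gives $\max_r|w_r(\theta^*)-w_r^*|=O_p(n^{-1/2})$. Also $|w_r(\theta)-w_r(\theta^*)|\le C\|\theta-\theta^*\|$. This proves the second assertion.

Write $\theta-\theta^*=(\Delta,b)$, with $b=u+b'$, and set
$$\omega=n^{-1/2}+\|\Delta\|_\infty+\|b'\|_2 .$$
By Lemma 4, $\omega\le O_p(1)(n^{-1/2}+\|v\|)$ and $\omega=O_p(n^{-1/4})$. By Lemma 3, it is enough to prove that
$$\|\Psi(\theta)-\Psi(\theta^*)+J(\theta-\theta^*)\|=o_p(1)\,\omega . \tag{4.11}$$
The vector in (4.11) is the second-order Taylor remainder plus $\mathcal E(\Delta,b)$, where $\mathcal E=\partial_\theta\Psi(\theta^*)+J$ is centered. We use repeatedly that $s/n=o(n^{-1/2})$.

*The Taylor remainder.* The summands in (4.3) depend smoothly on a bounded number of coordinates of $G$ and on $Z_i\delta$. By (4.1), the remainder has norm at most
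$$C\Big\{\|\Delta\|_\infty^2+\Big(\frac1n\sum_i\|Z_ib\|_2^4\Big)^{1/2}\Big\}.$$
We have $n^{-1}\sum_i\|Z_ib'\|_2^4\le Cs\|b'\|_2^4$. With (4.9), the remainder is therefore at most $O_p(s/n)+C\sqrt s\,\omega^2=o_p(1)\omega$.

*Threshold directions.* Differentiate (4.3) along $(\Delta,0)$. Each coordinate of $\mathcal E(\Delta,0)$ is a bounded number of centered averages of the form in Lemma 2. The weights do not depend on $t$ or $\Delta$. The function $f$ is $\Delta$, or $r\mapsto\Delta_{r\wedge t}$, or the constant $\Delta_t$. The function $f'$ is $G^*$, or $B_t(G^*)$, or a constant in $[0,1]$.

In each case $f/(C\sqrt n\,\omega)\in\mathcal F(n^{-1/2})$, because $\mathrm{TV}(\Delta)\le C_w+1$ and $\sqrt n\,\omega\ge1$. Apply Lemma 2 with $\varepsilon=n^{-1/2}$. The supremum over $t$ is included in that lemma, and for the $s$ slope coordinates we add the second moments. This yields
$$\|\mathcal E(\Delta,0)\|\le O_p(\sqrt s\,n^{-3/4})\sqrt n\,\omega=o_p(1)\omega .$$

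*Slope directions in the threshold equations.* The coefficient of $b_l$ in $\mathcal E(0,b)_t$ is a bounded number of centered averages of terms $c_iB_t(G^*)_{R_{i\mu}}$. By Lemma 2, its supremum over $t$ has second moment at most $C/n$. This block is therefore bounded by
$$O_p(\sqrt{s/n})\|b\|_2\le O_p(s/n)+o_p(1)\omega .$$

*Slope directions in the slope equations.* This block is $\mathcal E_0=N^{-1}\sum_iZ_i^T\Xi_iZ_i$, where $\Xi_i=\partial_\eta\chi_i(\theta^*)-E\,\partial_\eta\chi_i(\theta^*)$. Each entry has variance at most $C/n$. Hence $\|\mathcal E_0\|_F=O_p(s/\sqrt n)$ and $\|\mathcal E_0b'\|_2=o_p(1)\omega$. Next,
$$\mathcal E_0u=N^{-2}\sum_{i,k}U_{ik},\qquad U_{ik}=Z_i^T\Xi_iZ_iKZ_k^T\chi_k(\theta^*).$$
By (4.1), the terms with $i=k$ contribute at most $Cs/n$ in norm. For $i\ne k$, the term $U_{ik}$ has mean zero given either one of its two clusters. Consequently
$$E\Big\|\sum_{i\ne k}U_{ik}\Big\|_2^2\le2\sum_{i\ne k}E\|U_{ik}\|_2^2\le Cs\sum_{i,k}\|Z_iKZ_k^T\|_F^2\le Cs^2n^2 .$$
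Thus $\|\mathcal E_0u\|_2=O_p(s/n)$, which completes the proof of (4.11). □

**Proof of Theorem 1.** Throughout, $\tau=\hat\tau$ unless stated otherwise.

*Existence.* Consider the continuous map $\Phi(\theta)=\theta+J^{-1}\Psi(\theta)$ on the compact convex set
$$\mathcal K=\{\theta:\ \|\theta-\theta^*-\xi\|\le n^{-1/2},\ \mathrm{TV}(G)\le C_w\}.$$
By Lemma 4, $\|\xi\|=o_p(n^{-1/4})$. So $\mathcal K\subset\mathcal N$ with probability tending to one. Lemma 5 gives $\|\Phi(\theta)-\theta^*-\xi\|=o_p(n^{-1/2})$ uniformly on $\mathcal K$.

Write $\theta'=\Phi(\theta)$. Differencing $J(\theta'-\theta)=\Psi(\theta)$ and using (4.4) and (4.6), we obtain
$$w_r^*g_r'=\hat f_r+g_r\{w_r^*-w_r(\theta)\}-g_r^*\ell_r(\theta'-\theta).$$
Summing absolute values gives $\mathrm{TV}(G')\le\{1+o_p(1)\}/c_w$. The same calculation at $\theta^*$ shows that $\Phi(\theta^*)=\theta^*+\xi$ belongs to $\mathcal K$.

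Hence, with probability tending to one, $\mathcal K$ is nonempty and $\Phi$ maps it into itself. Brouwer's theorem gives a zero of $\Psi$ in $\mathcal K$. All $w_r$ are positive there by Lemma 5, so this zero is an oracle root.

*Proof of (1).* Every oracle root lies in $\mathcal N$ and satisfies $\Psi=0$. Lemma 5 gives $\|v\|\le o_p(1)(n^{-1/2}+\|v\|)$, which is (3.1). By Lemma 4,
$$\hat\theta-\theta^*=(\Delta,u+b'),\qquad \|\Delta\|_\infty+\|b'\|_2=O_p(n^{-1/2}). \tag{4.12}$$
The two rates follow.

*Proof of (2).* Since $p\to\infty$, (4.10) and (4.12) give the required bound on $\|\hat\delta-\delta^*\|_\infty$. Let $X_{il}$ be column $l$ of $X_i$, so that $S_l=N^{-1}\sum_iX_{il}^T\chi_i$. Taylor's formula gives
$$\chi_i(\hat\theta)=\chi_i(\theta^*)+\partial_\eta\chi_i(\theta^*)Z_iu+O\big(\|\Delta\|_\infty+\|Z_ib'\|_2+\|Z_iu\|_2^2\big).$$
Therefore, uniformly in $l\le p$,
$$S_l(\hat\theta)=S_l(\theta^*)+h_l^Tu+\Big(N^{-1}\sum_iX_{il}^T\Xi_iZ_i\Big)u+O_p(n^{-1/2}),$$
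where $h_l^T=N^{-1}\sum_iX_{il}^TE\{\partial_\eta\chi_i(\theta^*)\}Z_i$. These vectors are regular by (4.1), so (4.10) bounds the first two terms.

The matrix $N^{-1}\sum_iX_i^T\Xi_iZ_i$ has at most $p^2$ entries. The argument for (4.10) shows that their maximum is $O_p(\sqrt{\log p/n})$. Since $\|u\|_1=O_p(s/\sqrt n)=o_p(1)$, the third term is $o_p(\sqrt{\log p/n})$. This proves (3.2).

Under (3.3), the active estimates have the correct signs and absolute values at least $a\zeta$. Their penalty derivatives vanish. The inactive equations are bounded by $\zeta$, so (2.5) holds.

*Proof of (3).* By (C6) and Lemma 3, $M\ge cH$. Given $h\in\mathbb R^{d+s}$, choose $z$ with $\Gamma z=h$ whose threshold part is affine in $G^*$ on each group. Condition (C2) gives $|z|_*\le C\|h\|_2$. Hence
$$h^T\Gamma H^{-1}\Gamma^Th\ge\frac{(h^T\Gamma z)^2}{z^THz}\ge\frac{c\|h\|_2^2}n,$$
and so $n\Omega\ge cI$. It follows that $L(z)=\alpha^T(n\Omega)^{-1/2}\Gamma z$ satisfies $|L(z)|\le C\|z\|$.

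By Lemma 3,
$$L(\xi(\tau))=h_G^T\Psi_G(\theta^*)+h_\delta^T\Psi_\delta(\theta^*),$$
where $h_G$ and $h_\delta$ are nonrandom and regular in $\|\cdot\|_1$ and $\|\cdot\|_2$, respectively. This is an average of independent centered variables bounded by $C(1+\|Z_ih_\delta\|_2)\le C\sqrt s$. Its variance is at most $C/n$, and the same is true of its $\tau$-derivatives. Lemma 1 bounds its $\tau$-gradient uniformly by $O_p(n^{-1/2})$. Thus (C6) gives
$$L(\xi(\hat\tau))-L(\xi(\bar\tau))=o_p(n^{-1/2}).$$

The variable $\sqrt n\,L(\xi(\bar\tau))$ has variance one, and its summands are $O(\sqrt{s/n})=o(1)$. By Lindeberg's theorem it is asymptotically standard normal. Finally, (C2) and part (1) give $\|\hat\beta-\beta^*-\Gamma(\hat\theta-\theta^*)\|_2=O_p(n^{-1})$. Combining these facts with (3.1) proves (3). □

**Proof of Theorem 2.** Relabel the observed categories consecutively. We use the identity
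$$\pi_{ijr}=\sigma(\phi_r+\eta_{ij})\{1-\sigma(\phi_{r-1}+\eta_{ij})\}(1-e^{\phi_{r-1}-\phi_r}),$$
with the two outer thresholds equal to $\mp\infty$. The second derivative of the normalized negative log-likelihood, in a direction $(e,b)$ of $(\phi,\delta)$, is
$$Q(e,b)=\frac1N\sum_{i,j}\ \sum_{r\in\{Y_{ij}-1,Y_{ij}\}}\sigma'(\phi_r+\eta_{ij})(e_r+x_{ij}^Tb)^2+\sum_r\hat f_r\,\sigma'(\phi_r)\sigma'(\phi_{r-1})\frac{(\nabla e_r)^2}{g_r^2}. \tag{4.13}$$
Terms with an infinite threshold are zero. The negative log-likelihood is thus jointly convex and strictly convex in $\phi$. It tends to infinity when any $g_r\to0$. Therefore $G(\delta)$ is unique, $\mathcal L$ is smooth and convex, and the Hessian of $\mathcal L$ has quadratic form $\min_eQ(e,b)$.

Let $\theta^\circ$ be an oracle root for working independence. By Theorem 1, with probability tending to one,
$$\partial_l\mathcal L(\delta^\circ)=0\ \ (l\in\mathcal A),\qquad \max_l|\partial_l\mathcal L(\delta^\circ)|\le\lambda/2,\qquad \min_{l\in\mathcal A}|\delta_l^\circ|\ge2\zeta. \tag{4.14}$$

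*Curvature.* Suppose $\|\delta-\delta^\circ\|_1\le1$, so that all $\eta_{ij}$ are bounded. Put $G=G(\delta)$. The likelihood equation for $G_r$ is
$$\sum_{Y_{ij}=r}\frac{T_u(G_r,\eta_{ij})}{\pi_{ijr}}=\sum_{Y_{ij}=r+1}\frac{T_u(G_r,\eta_{ij})}{\pi_{ij,r+1}} .$$
Since $T_u(u,\eta)=\exp\Lambda(u,u,\eta)$, this equation and (2.2) imply
$$|\log(\hat f_r/g_r)-\log(\hat f_{r+1}/g_{r+1})|\le C(g_r+g_{r+1}).$$
Both $\hat f$ and $g$ sum to one. Hence $g_r\asymp\hat f_r$ uniformly in $r$.

Fix a small constant $\kappa>0$, and let $\mathcal R=\{r:\kappa\le\hat F_r\le1-\kappa\}$. On this interval, $\sigma'(\phi_r)$ and $\sigma'(\phi_r+\eta_{ij})$ are bounded below. By the Cauchy–Schwarz inequality, the last sum in (4.13) is at least $c(\max_{\mathcal R}e-\min_{\mathcal R}e)^2$. Taking $b_0$ to be any value of $e$ on $\mathcal R$, we obtain
$$Q(e,b)\ge\frac cN\sum_{i,j}1\{Y_{ij}\in\mathcal R\text{ or }Y_{ij}-1\in\mathcal R\}(b_0+x_{ij}^Tb)^2. \tag{4.15}$$

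Return to the original labels. Let $c_1\le1/2$ be the lower bound in (C2). Let $r'$ and $r''$ be the first and last indices with $G_r^*\in[c_1/2,1-c_1/2]$; the index $r_1$ shows that they exist. The nonrandom set $\mathcal C=\{r',\dots,r''+1\}$ has baseline mass at least $1/2$. Thus $P(Y_{ij}\in\mathcal C)\ge c$.

For small $\kappa$, with probability tending to one, $\hat F_{r'}\ge\kappa$ and $\hat F_{r''}\le1-\kappa$. Then $\mathcal R$ is nonempty, and the indicator in (4.15) dominates $1\{Y_{ij}\in\mathcal C\}$. Hoeffding's inequality, applied over clusters to each matrix entry, gives
$$Q(e,b)\ge\frac cN\sum_{i,j}(b_0+x_{ij}^Tb)^2-O_p(\sqrt{\log p/n})(|b_0|+\|b\|_1)^2 .$$

Let $\mathcal D(b)=\mathcal L(\delta^\circ+b)-\mathcal L(\delta^\circ)-b^T\partial_\delta\mathcal L(\delta^\circ)$, which is nonnegative. By (C7) and $s\sqrt{\log p/n}\to0$, there is a constant $\kappa_0>0$ such that, with probability tending to one,
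$$\mathcal D(b)\ge\kappa_0\|b\|_2^2\quad\text{whenever }\|b\|_1\le\min\{1,4\sqrt s\|b\|_2\}. \tag{4.16}$$

*Contraction.* This step follows the argument of [16]. Suppose that $n_k=|\mathcal A_k\triangle\mathcal A|\le s$, as is true for $k=0$. Let $\delta^\circ+b$ be any point at which the objective in (3.4) is no larger than at $\delta^\circ$. By (4.14),
$$\mathcal D(b)+\frac\lambda2\|b_{(\mathcal A\cup\mathcal A_k)^c}\|_1\le\lambda\|b_{\mathcal A_k\triangle\mathcal A}\|_1\le\lambda\sqrt{n_k}\|b\|_2 .$$
Since $|\mathcal A\cup\mathcal A_k|\le2s$, this implies $\|b\|_1\le4\sqrt s\|b\|_2$. If also $\|b\|_1\le1$, then (4.16) gives
$$\|b\|_2\le\lambda\sqrt{n_k}/\kappa_0,\qquad \|b\|_1\le4s\lambda/\kappa_0<1 \tag{4.17}$$
for large $n$. The sublevel set is convex and contains $\delta^\circ$, so (4.17) holds throughout it. In particular a minimizer exists and satisfies (4.17).

For that minimizer, each $l\in\mathcal A_{k+1}\triangle\mathcal A$ has $|b_l|\ge\zeta$. With $C_1=\max\{1,\sqrt2/\kappa_0\}$ we get
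$$n_{k+1}\le\|b\|_2^2/\zeta^2\le n_k/2 .$$
Thus $n_k=0$ for $k>\log_2s$, and then (4.17) gives $\delta^{(k)}=\delta^\circ$. This proves (1).

By Theorem 1, both $\theta^\circ$ and an oracle root for (2.3) lie within $o_p(n^{-1/4})$ of $\theta^*$. The triangle inequality proves (2). □

## 5. Examples

We give two analytic examples; no simulations are reported. The first shows that the sparsity condition in Theorem 1(3) is sharp under our assumptions. The phenomenon is the familiar quadratic barrier for estimators without bias correction [14, 15]. The point to check is that it occurs under (C1)–(C4), (C6) and (3.3).

**Proposition 1.** *For every positive integer $L$, there is a sequence of models with $s^2/n\to1/L$ that satisfies (C1)–(C4), (C6) and (3.3), and in which the standardized GEE estimator of one slope in the true submodel does not converge to $N(0,1)$.*

*Proof.* Take $m=q=d=1$, working independence, $k=4^t$, $n=Lk^2$ and $p=s=k-1$, and let $t\to\infty$. Let $\mathsf H$ be the Sylvester Hadamard matrix of order $k$. Use each of its rows $Lk$ times as $(1,x_i^T)$. The design Gram matrix is then the identity.

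The sign vector $\epsilon=(1,1,1,-1)^{\otimes t}$ satisfies $\mathsf H\epsilon=\sqrt k\,\epsilon$, as one checks for $t=1$ and then by taking tensor powers. Put
$$(\phi^*,\delta^*)=(0,2,0,\dots,0)+\epsilon/\sqrt k .$$
The true logit in row $h$ is $\gamma_h=2\mathsf H_{h2}+\epsilon_h$. It has the sign of $\mathsf H_{h2}$ and absolute value $1$ or $3$. The smallest signal is $k^{-1/2}\asymp n^{-1/4}$. All the listed conditions hold with $\zeta=C_0\sqrt{\log p/n}$.

The model is saturated. Let $\hat\pi_h$ be the sample proportion in row $h$, and put $\pi_h=\sigma(\gamma_h)$ and $v_h=\pi_h(1-\pi_h)$. With probability tending to one, all $\hat\pi_h$ lie in a fixed compact subinterval of $(0,1)$. The unique root then satisfies
$$\sqrt n(\hat\delta_1-\delta_1^*)=\sqrt L\sum_h\mathsf H_{h2}\Big\{\frac{\hat\pi_h-\pi_h}{v_h}+\sinh(\gamma_h)\frac{(\hat\pi_h-\pi_h)^2}{v_h}+O(|\hat\pi_h-\pi_h|^3)\Big\}.$$
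The linear term is asymptotically normal after standardization. Its variance is the corresponding diagonal entry of $n\Omega$, which is of order one. The cubic term is $O_p(k^{-1/2})$. The quadratic term has variance $O(1/k)$ and mean at least $\sinh(1)/\sqrt L$. The standardized estimator therefore has a shift bounded away from zero. □

The second example concerns the cost of modeling association through finitely many groups. Let $\Omega_{\rm opt}$ be the matrix obtained by using $V_i=\mathrm{Cov}(y_i)$ on the full scale. By the Gauss–Markov theorem, it is the smallest sandwich covariance over all working covariances.

Suppose that $Y_{ij}=r$ exactly when
$$T(G^*_{r-1},\eta^*_{ij})<U_{ij}\le T(G^*_r,\eta^*_{ij}),$$
where the $U_{ij}$ are uniform. Assume that the densities of the pairs $(U_{ij},U_{ik})$, $j\ne k$, belong to a fixed compact subset of $L^2([0,1]^2)$. By Mehler's expansion, this includes Gaussian copulas with correlations bounded away from $\pm1$.

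**Proposition 2.** *In this setting, assume (C1)–(C4) and (C6), and suppose that $\tilde V_i=\mathrm{Cov}(\tilde y_i)$ at $(\theta^*,\bar\tau)$. For every $\varepsilon>0$ there is an $h>0$, independent of $n,p,s,q,d$, with the following property. If every group containing more than one category has baseline probability at most $h$, then $\Omega\le(1+\varepsilon)\Omega_{\rm opt}$.*

*Proof.* Put $E_i=\Sigma_iP^T\tilde\Sigma_i^{-1}$. Direct multiplication with (2.3) shows that
$$V_i=\Sigma_i+E_i(\tilde V_i-\tilde\Sigma_i)E_i^T .$$
Identify $f\in\mathbb R^{qm}$ with centered functions $f_j(Y_{ij})$, and regard these as functions of $U_{ij}$. Then $E_i^Tf$ represents their conditional expectations given the groups.

Let $\Pi_j$ be the orthogonal projection in $L^2[0,1]$ that averages over the interval of each group with more than one category, and is the identity elsewhere. These intervals have length at most $Ch$. If $c_{jk}$ is the density of $(U_{ij},U_{ik})$, then
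$$f^T\{\mathrm{Cov}(y_i)-V_i\}f=\sum_{j\ne k}\big\langle c_{jk}-(\Pi_j\otimes\Pi_k)c_{jk},\,f_j\otimes f_k\big\rangle .$$
As $h\to0$, the projections converge to the identity on each continuous function, uniformly over the partitions. Being contractions, they converge uniformly on compact subsets of $L^2$.

By (C6), for any $\varepsilon'\in(0,1)$ and sufficiently small $h$,
$$(1-\varepsilon')\mathrm{Cov}(y_i)\le V_i\le(1+\varepsilon')\mathrm{Cov}(y_i).$$
Hence $M\le H/(1-\varepsilon')$ and $H\ge(1+\varepsilon')^{-1}\sum_iD_i^T\mathrm{Cov}(y_i)^{-1}D_i$. Thus $\Omega\le\frac{1+\varepsilon'}{1-\varepsilon'}\Omega_{\rm opt}$, and a small $\varepsilon'$ gives the claim. □

For continuous responses, the group condition can be met with a number of groups that depends on $\varepsilon$ but not on $n$. Growing cluster sizes, data-dependent groups and estimation of $\Omega$ are not treated in this paper.
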